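# Local Scoring Can Lose the One-Dimensional Rate in Misspecified Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Additive splines estimate the best additive approximation at the one-dimensional rate even when the additive model is false. We ask whether the same holds for local scoring and local likelihood with local polynomial smoothers, for bounded responses and smooth positive design densities. The local likelihood equations keep a solution with this rate. For local scoring, the answer depends on an index $\Lambda$ that combines the Fourier transform of the kernel with the ratio of observed to Fisher information.

Suppose that $\Lambda>1$ and that no component is a polynomial of low degree. Then, for all nonrandom bandwidths with $h\to0$ and $nh/\log n\to\infty$, no bounded local scoring solution converges faster than a *two*-dimensional smoother. For local linear fits this means $n^{-1/3}$ in place of $n^{-2/5}$, and the bound cannot be raised. For a common bandwidth with $nh^2/\log n\to\infty$, all bounded solutions in a fixed neighborhood of the target are also unstable, whatever the step length. If $\Lambda<1$ and a boundary condition holds, the one-dimensional rate survives. With the Epanechnikov kernel, $\Lambda>1$ occurs at arbitrarily small uniform distance from the class of additive probit models. Canonical links are not affected.

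**Keywords:** backfitting, dimension reduction, local likelihood, local scoring, lower bound, misspecification, resonance.

## 1 Introduction

The classical way to fit a generalized additive model is local scoring (Hastie and Tibshirani, 1990), which replaces the regression step of Fisher scoring by weighted backfitting. With smoothing splines its fixed points are stationary points of a penalized likelihood (see Buja, Hastie and Tibshirani, 1989, for the correspondence between smoothers and penalties). With local polynomial smoothers no such criterion is available, and the estimator is known only as the fixed point of an algorithm.

Kauermann and Opsomer (2000) approach this fixed point through a system of local likelihood equations. Assuming that the additive model is true, they derive one-dimensional rates for the local likelihood estimator. Under uniqueness conditions, they transfer these rates to local scoring and to a one-step version of it. They compare this dimension reduction with that of Stone (1986) for regression splines. Stone's theorem, however, does not need the model to be true, since it concerns the best additive approximation to an arbitrary smooth regression function.

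In this article we determine how far the results of Kauermann and Opsomer can be extended in that direction. The extension holds for local likelihood and fails for local scoring. The cause is a resonance between the working weights and the negative part of the kernel's Fourier transform. Above an explicit threshold, it costs local scoring one full dimension in the rate of convergence, and it makes every consistent fixed point unstable.

Among related results, Opsomer and Ruppert (1997) and Xia (2009) study kernel backfitting for the identity link. Horowitz and Mammen (2004) and Yu, Park and Mammen (2008) obtain oracle properties for other estimators in correctly specified models with a link. The closest negative result we know is that of Cornillon, Hengartner and Matzner-Løber (2008), who show that $L_2$ boosting diverges for kernels that are not positive definite. Their result concerns an iteration that is meant to be stopped early, whereas our lower bound concerns the solutions of the estimating equations, however they are computed. We are not aware of an earlier bound of this kind.

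Three standard devices from spectral theory enter the proofs: WKB test functions, averaging over a coupling constant in the spirit of Wegner (1981), and trace limits as in Kac, Murdock and Szegő (1953).

The working model is

$$E(y|\boldsymbol x)=G\{\gamma_1(x_1)+\dots+\gamma_q(x_q)\},\qquad \boldsymbol x\in[0,1]^q,\tag{1}$$

with $q\ge2$ fixed and the intercept absorbed in the components. It is fitted with the likelihood of an exponential family with variance function $V$. The score and the Fisher weight are

$$l(y,\eta)=\{y-G(\eta)\}\psi(\eta),\qquad v(\eta)=G'(\eta)\psi(\eta),\qquad \psi=G'/V(G),$$

and $l'$ denotes $\partial l/\partial\eta$. The observations $(\boldsymbol x_j,y_j)$, $j=1,\dots,n$, are independent and identically distributed. Their regression function $m(\boldsymbol x)=E(y|\boldsymbol x)$ need not have the form (1).

Section 2 defines the estimators and the index $\Lambda$. Section 3 contains the lower bound and two results on its sharpness. Section 4 treats the algorithms, Section 5 gives the probit example, and Section 6 discusses limitations. All proofs are in the Appendix.

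## 2 Estimation without Additivity

### 2.1 The Estimating Equations

For a tuple of functions $u=(u_1,\dots,u_q)$, write $u_+(\boldsymbol x)=\sum_ru_r(x_r)$ and $u_{-r}=u_+-u_r$. Fix an odd degree $p$, a kernel $K$ and bandwidths $h_r$. Let $\boldsymbol U(z)=(1,z,\dots,z^p)^T$ and $\boldsymbol e_1=(1,0,\dots,0)^T$. For a quantity $a$ with value $a_j$ at the $j$th observation, put

$$\mathcal K_ra(t)=\frac1{nh_r}\sum_{j=1}^nK(z_j)\boldsymbol U(z_j)a_j,\qquad z_j=\frac{x_{rj}-t}{h_r},\quad t\in[0,1].$$

Inside $\mathcal K_r$, the symbol $\boldsymbol U$ stands for $\boldsymbol U(z_j)$. Given current components $\tilde\gamma$ with predictor $\tilde\eta=\tilde\gamma_+$, the weighted smooth of the $r$th partial working residual is

$$\Psi_r(\tilde\gamma)=\boldsymbol e_1^T\boldsymbol F_r(\tilde\gamma)^{-1}\mathcal K_r\{l(y,\tilde\eta)+v(\tilde\eta)\tilde\gamma_r\},\qquad \boldsymbol F_r(\tilde\gamma)=\mathcal K_r\{v(\tilde\eta)\boldsymbol U^T\}.\tag{2}$$

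A *local scoring solution* is a tuple $\widehat\gamma$, with predictor $\widehat\eta=\widehat\gamma_+$, such that for some constants $c_r$

$$\Psi_r(\widehat\gamma)=\widehat\gamma_r+c_r\quad(r=1,\dots,q),\qquad\sum_jl\{y_j,\widehat\eta(\boldsymbol x_j)\}=0.\tag{3}$$

The constants allow for any centering rule. A fixed point computed at the design points extends to $[0,1]$ through (2). The last equation in (3) is the usual intercept equation. Kauermann and Opsomer use a different one, but it plays no part in our lower bound.

A *local likelihood solution* satisfies (3) with $\Psi_r(\tilde\gamma)(t)$ redefined as $\boldsymbol e_1^T\boldsymbol\beta$, where $\boldsymbol\beta$ is a root of

$$\mathcal K_r\,l(y,\boldsymbol U^T\boldsymbol\beta+\tilde\gamma_{-r})(t)=\boldsymbol 0.\tag{4}$$

This is their equation (19). In both cases, moving constants between components gives another solution.

### 2.2 The Resonance Index

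We use the following assumptions.

- **A1** *$G$ and $\psi$ are three times continuously differentiable on $\mathbb R$, $v>0$, and $y$ is bounded.*
- **A2** *$K$ is a symmetric Lipschitz probability density that is positive exactly on $(-1,1)$.*
- **A3** *On $[0,1]^q$, the design density $f$ and the function $m$ are twice continuously differentiable, $f$ is positive, and $\mathrm{Var}(y|\boldsymbol x)$ is continuous and positive.*
- **A4** *There are $\gamma_r\in C^{p+2}[0,1]$ such that, with $\eta=\gamma_+$ and $\xi=l\{y,\eta(\boldsymbol x)\}$, we have $E(\xi|x_r)=0$ for all $r$. The function $w(\boldsymbol x)=-E[l'\{y,\eta(\boldsymbol x)\}|\boldsymbol x]$ is positive.*
- **A5** *The bandwidths are nonrandom, $h_r\to0$ and $nh_r/\log n\to\infty$.*

For a concave log-likelihood, the function $\eta$ in A4 is Stone's best additive approximation. Let $f_r$ be the density of $x_r$. Let $v_r$, $w_r$ and $\sigma_r^2$ be the conditional expectations of $v(\eta)$, $w$ and $\xi^2$ given $x_r$. Let

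$$L(z)=K(z)\,\boldsymbol e_1^T\Big(\int K\boldsymbol U\boldsymbol U^T\Big)^{-1}\boldsymbol U(z),\qquad\varphi(\omega)=\int L(z)\cos(\omega z)\,dz$$

be the equivalent kernel and its Fourier transform. For $p=1$ we have $L=K$. Define

$$\kappa_r(t)=\frac{w_r(t)}{v_r(t)},\qquad\Lambda=\sup_{r,t,\omega}\,\{1-\kappa_r(t)\}\varphi(\omega).\tag{5}$$

The ratio $\kappa_r$ measures the failure of the information equality (White, 1982). Since $w=v-(m-G)\psi'$, we have $\kappa_r\equiv1$ if the model is true. The same holds if $\psi'/\psi$ is constant, as it is for canonical links.

For the local linear Epanechnikov smoother, $\varphi(\omega)=3(\sin\omega-\omega\cos\omega)/\omega^3$. In that case $\Lambda>1$ exactly when some $\kappa_r(t)$ exceeds $1+1/|\min\varphi|\approx12.6$.

The following heuristic explains the role of $\Lambda$. In (2), an error $u_r$ in the $r$th component enters once with weight $v$ and once, through the score, with weight $-w$. These contributions cancel only if $\kappa_r=1$. Otherwise a wave of frequency $\omega/h_r$ is fed back with gain $(1-\kappa_r)\varphi(\omega)$. When $\Lambda>1$, some wave has gain $1+O(h_r)$. The noise in that wave is amplified from $n^{-1/2}$ to $(nh_r^2)^{-1/2}$, which is the standard deviation of a bivariate smoother.

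## 3 Asymptotic Properties

Let $\|\cdot\|_2$ be the Lebesgue $L_2$ norm. Let

$$\rho_n=n^{-(p+1)/(2p+4)}$$

be the optimal rate for a function of two variables with $p+1$ derivatives. Our main result is the following.

**Theorem 3.1** *Assume A1–A5 and $\Lambda>1$, and suppose that no $\gamma_r$ is a polynomial of degree at most $p+1$. Then for every $C_0<\infty$ and every sequence $\epsilon_n\to0$,*

$$\Pr\big\{\text{some local scoring solution has }\|\widehat\eta\|_\infty\le C_0\text{ and }\|\widehat\eta-\eta\|_2\le\epsilon_n\rho_n\big\}\to0.$$

Remarks:

1. The bound holds simultaneously for all bounded solutions, so neither a better starting value nor a better equation solver can help. The bandwidths may have different orders.
2. Taking $C_0=\|\eta\|_\infty+1$ shows that, in the supremum norm, the bound holds for all solutions without restriction.

The next theorem shows that the loss is exactly one dimension for most strengths of a given departure from additivity.

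**Theorem 3.2** *Assume A1–A4, with $y$ binary and $0<G<1$. Suppose that each $\kappa_r-1$ vanishes near $0$ and $1$, and that its positive and negative parts have disjoint closed supports. Draw $\theta$ uniformly from $[1/2,1]$, and then draw the sample with regression function $G(\eta)+\theta\{m-G(\eta)\}$. Let all bandwidths equal $n^{-1/(2p+4)}$. With probability tending to one there is a local scoring solution, and it can be chosen so that $\|\widehat\eta-\eta\|_2=O_p(\rho_n)$ and $\|\widehat\eta-\eta\|_\infty=o_p(1)$.*

The distribution with parameter $\theta$ has target $\eta$ and index $\theta\Lambda$. In the example of Section 5, Theorem 3.1 therefore applies to all $\theta$ close to $1$. It follows by dominated convergence that Theorem 3.1 is false with any sequence of larger order than $\rho_n$.

It remains to examine the threshold $\Lambda=1$ and the local likelihood estimator. Let $L_\kappa$ be the kernel with Fourier transform $\kappa\varphi/\{1-(1-\kappa)\varphi\}$, so that $L_1=L$. Put

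$$\Pi_rg(t)=\frac{E(wg\,|\,x_r=t)}{w_r(t)},\qquad\mu_r(t)=\frac{\gamma_r^{(p+1)}(t)}{(p+1)!}\int z^{p+1}L(z)\,dz.$$

**Theorem 3.3** *Assume A1–A4, and let all bandwidths equal $h\asymp n^{-1/(2p+3)}$.*

*(a) Suppose that $\Lambda<1$ and $\kappa_r(0)=\kappa_r(1)=1$ for all $r$. With probability tending to one there is a local scoring solution. It can be chosen so that $\|\widehat\eta-\eta\|_2=O_p(n^{-(p+1)/(2p+3)})$ and, for $\boldsymbol x\in(0,1)^q$,*

$$\sqrt{nh}\,\{\widehat\eta(\boldsymbol x)-\eta(\boldsymbol x)-h^{p+1}B(\boldsymbol x)\}\ \overset{\mathcal L}{\longrightarrow}\ \mathcal N\Big(0,\ \sum_r\frac{\sigma_r^2(x_r)\int L_{\kappa_r(x_r)}^2}{w_r(x_r)^2f_r(x_r)}\Big).\tag{6}$$

*Here $B$ is the unique additive function for which $\int wBf=0$ and each $\kappa_r\Pi_rB-\mu_r$ is constant.*

*(b) With no condition on $\Lambda$ or on the $\kappa_r$, the same conclusions hold for local likelihood, with $\kappa_r$ replaced by $1$ in (6) and in the definition of $B$.*

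Remarks:

1. Under the boundary condition in (a), the threshold in Theorem 3.1 cannot be lowered.
2. Under the conditions of Theorem 3.1, part (b) shows that the two estimators have different rates. The loss is thus caused by the local scoring equations and is not inherent in the estimation problem.

## 4 Estimation Algorithms

We now separate the intercept, so that $\tilde\eta=\alpha+\tilde\gamma_+$. A bar denotes the sample average weighted by $v(\tilde\eta)$. The one-step algorithm of Kauermann and Opsomer, with a scoring step for the intercept, adds to $(\alpha,\tilde\gamma)$ the increment $\boldsymbol D$ with entries

$$D_0=\overline{l/v},\qquad D_r=\Psi_r-\overline{\Psi_r}-\tilde\gamma_r.$$

Local scoring solves the weighted backfitting equations completely at each step. Its increment is therefore $\boldsymbol M^{-1}\boldsymbol D$ with $\boldsymbol M=\boldsymbol I+\boldsymbol N$. Here $\boldsymbol N(a,g)$ has intercept entry $\overline{g_+}$, and its $r$th entry is the centered version of $\boldsymbol e_1^T\boldsymbol F_r^{-1}\mathcal K_r\{v(\tilde\eta)g_{-r}\}$. Allowing a step length $\tau>0$, the two iterations are

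$$(\alpha,\tilde\gamma)\mapsto(\alpha,\tilde\gamma)+\tau\boldsymbol D,\qquad(\alpha,\tilde\gamma)\mapsto(\alpha,\tilde\gamma)+\tau\boldsymbol M^{-1}\boldsymbol D.\tag{7}$$

Their fixed points satisfy $\boldsymbol D=\boldsymbol 0$ and are local scoring solutions.

**Theorem 4.1** *Assume A1–A4 and $\Lambda>1$. Let all bandwidths equal a nonrandom $h\to0$ with $nh^2/\log n\to\infty$. For every $C_0$ there is an $\epsilon_0>0$ such that the following holds with probability tending to one. At every zero of $\boldsymbol D$ with $\|\widehat\eta\|_\infty\le C_0$ and $\|\widehat\eta-\eta\|_2\le\epsilon_0$, the operator $\boldsymbol M$ is invertible. Moreover, for every $\tau>0$, the Jacobian of either iteration in (7) has at least $\epsilon_0/h$ eigenvalues with real part greater than one, counted with multiplicity.*

Remarks:

1. Any bounded fixed point that is stable for some step length stays at distance at least $\epsilon_0$ from the target. Such fixed points, if they exist, are inconsistent.
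2. The familiar overshooting of Fisher scoring corresponds to eigenvalues below $-1$, which shorter steps remove. The instability here survives every step length. It arises at wavelengths of order $h$ and resembles the mechanism of Turing (1952).

## 5 Example

The condition $\Lambda>1$ does not require a large departure from the model.

**Theorem 5.1** *Let $K$ satisfy A2, and suppose that $\varphi$ takes a negative value. Let the working model be binary probit, $G=\Phi$, with $q=2$ and uniform covariates. For every $\varepsilon>0$ there is an infinitely differentiable regression function $m$ that satisfies A1, A3 and A4, with*

$$\sup_{\boldsymbol x}|m(\boldsymbol x)-\Phi\{\eta(\boldsymbol x)\}|\le\varepsilon\qquad\text{and}\qquad\Lambda>1.$$

*It also satisfies the conditions on $\gamma_r$ and $\kappa_r$ in Theorems 3.1 and 3.2.*

In the construction, $x_2$ nearly determines the response, and a small fraction of responses is reversed in a narrow range of $x_1$. These observations have almost no Fisher weight, but their observed information is close to one. The log-likelihood is strictly concave. With the local linear Epanechnikov smoother, local likelihood attains $n^{-2/5}$ in this example, while no bounded local scoring solution improves on $n^{-1/3}$.

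## 6 Discussion

The equivalence of local scoring and local likelihood rests on the information equality. When that equality fails strongly enough, the two estimators do not share a rate, and Stone's form of dimension reduction is false for local scoring. Resonance is excluded by a canonical link. For $p=1$ it is also excluded by a kernel with $\varphi\ge0$, such as the triangular kernel.

The results are asymptotic, and the example uses a strong covariate and a narrow stratum. We make no claim about how often resonance occurs at practical sample sizes. We have not treated $\Lambda=1$, data-driven bandwidths or unbounded responses. We also leave open whether the boundary condition in Theorem 3.3(a) is needed, and where the iterations go when $\Lambda>1$.

## A Proof of Theorems

The constant $C$ may change from line to line. Terms written $O_p$ or $o_p$ are uniform over the functions or solutions under consideration. Put

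$$h=\min_rh_r,\qquad\nu_r=(nh_r)^{-1/2}+h_r^{p+1},\qquad\nu=\max_r\nu_r.$$

Let $H_r$ be the Sobolev space on $[0,1]$ with norm $\|g\|_H^2=\int(g^2+h_r^2g'^2)$, and let $H=\prod_rH_r$. For $g\in H_r$ write $[g]=|g|+h_r|g'|$. Put $\|a\|_n^2=n^{-1}\sum_ja_j^2$. Squared norms of tuples are sums over their entries, and HS stands for Hilbert–Schmidt.

On an interval $I$ of length $d$,

$$\sup_Ig^2\le2d^{-1}\int_Ig^2+2d\int_Ig'^2.\tag{8}$$

Consequently

$$\|g\|_\infty\le Ch^{-1/2}\|g\|_H,\qquad\|g_1g_2\|_H\le Ch^{-1/2}\|g_1\|_H\|g_2\|_H.\tag{9}$$

Call a nonrandom function $k(t,x)$ an *$r$-kernel* if it is Lipschitz in $t$ and $|k|+h_r|\partial_tk|\le Ch_r^{-1}1\{|x-t|\le h_r\}$. Let $\delta_t(x)$ be the remainder in the Taylor expansion of $\gamma_r(x)$ of degree $p$ about $t$. The weights in $\mathcal K_r$ are $r$-kernels. They remain so after multiplication by entries of $\boldsymbol U$ or by $h_r^{-p-1}\delta_t$.

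**Lemma A.1** *Assume A1–A5. Let $k$ be an $r$-kernel, and put $\mathcal Ka(t)=n^{-1}\sum_jk(t,x_{rj})a_j$. With probability tending to one, for all $a$ and $g$:*

*(i) $[\mathcal Ka](t)^2\le C(nh_r)^{-1}\sum_{j:|x_{rj}-t|\le h_r}a_j^2$. Hence $\|\mathcal Ka\|_H\le C\|a\|_n$ and $[\mathcal Ka]\le C\max_j|a_j|$.*

*(ii) $\|g(x_r)\|_n\le C\|g\|_2+o(1)h_r\|g'\|_2$.*

*If $a$ is a fixed bounded function of $(\boldsymbol x,y)$, then:*

*(iii) $\mathcal Ka-E\mathcal Ka$ is $o_p(1)$ uniformly and is $O_p\{(nh_r)^{-1/2}\}$ in $H_r$.*

*(iv) The operator $g\mapsto\mathcal K\{ag(x_s)\}$ from $H_s$ to $H_r$ differs from its expectation by $O_p\{(nh_rh_s)^{-1/2}\}$ in HS norm. The functional $g\mapsto n^{-1}\sum_ja_jg(x_{sj})$ differs from its expectation by $O_p\{(nh_s)^{-1/2}\}$.*

Proof of Lemma A.1:
Choose $d_r$ with $\log n/n\ll d_r\ll h_r$. By Bernstein's inequality, with probability tending to one every interval of length $d_r$ contains at most $Cnd_r$ of the $x_{rj}$. Then (i) follows from the Cauchy–Schwarz inequality, and (ii) follows from (8).

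The uniform statement in (iii) follows from Bernstein's inequality on a grid of mesh $h_r/n$. The remaining statements concern centered averages of $n$ independent elements of a Hilbert space. By (9), their norms are at most $Ch_r^{-1/2}$, $C(h_rh_s)^{-1/2}$ and $Ch_s^{-1/2}$, respectively. For the second bound, note that each summand is an operator of rank one. ∎

We next introduce the population smoother. Put $\pi_r=v_rf_r$ and $\bar{\boldsymbol F}_r=E\boldsymbol F_r(\gamma)$, which is uniformly positive definite. With $z=(x-t)/h_r$, define

$$s_r(t,x)=h_r^{-1}K(z)\,\boldsymbol e_1^T\bar{\boldsymbol F}_r(t)^{-1}\boldsymbol U(z)\,\pi_r(x),\qquad S_rg(t)=\int_0^1s_r(t,x)g(x)\,dx.$$

Since $s_r$ is an $r$-kernel, $S_r:L_2\to H_r$ has norm $O(1)$ and HS norm $O(h_r^{-1/2})$. It reproduces polynomials of degree $p$, so Taylor expansion gives $\|S_rg-g\|_H\le Ch_r^2\|g''\|_\infty$. Moreover,

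$$h_rs_r(t,x)=L(z)+O(h_r^2)\qquad\text{for }h_r\le t\le1-h_r.\tag{10}$$

To see (10), write $\pi_r(x)/\pi_r(t)=1+\epsilon z+O(h_r^2)$ with $\epsilon=O(h_r)$. We have $h_rs_r=K(z)Q(z)\pi_r(x)/\pi_r(t)$, where $Q$ is the polynomial of degree at most $p$ that makes the moments of orders $0,\dots,p$ equal to $\boldsymbol e_1$. Write $L=KQ_0$. The polynomial $Q_0$ is even, so its degree is at most $p-1$. Thus $(1-\epsilon z)Q_0$ has degree at most $p$ and meets the moment conditions up to $O(h_r^2)$. It therefore equals $Q+O(h_r^2)$, which gives (10).

Define

$$\zeta_r(t)=\frac1n\sum_j\frac{s_r(t,x_{rj})\,\xi_j}{\pi_r(x_{rj})},\qquad b_r=S_r\gamma_r-\gamma_r,\qquad A_rg=g-S_r\{(1-\kappa_r)g\}.$$

Then $E\zeta_r=0$ and $\|\zeta_r\|_H+\|b_r\|_H=O_p(\nu_r)$. For nonrandom $g$,

$$\mathrm{Var}\int g\zeta_r\le C\|g\|_2^2/n.\tag{11}$$

Also $b_r=h_r^{p+1}\mu_r+O(h_r^{p+2})$ on $[h_r,1-h_r]$, and $b_r=O(h_r^{p+1})$ elsewhere.

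For $\tilde\gamma=\gamma+u$, polynomial reproduction in (2) gives

$$\Psi_r(\tilde\gamma)-\gamma_r=\boldsymbol e_1^T\boldsymbol F_r(\tilde\gamma)^{-1}\boldsymbol n_r(u),\qquad\boldsymbol n_r(u)=\mathcal K_r\{l(y,\tilde\eta)+v(\tilde\eta)(u_r+\delta_t)\}.\tag{12}$$

Suppose that $\tilde\eta$ is bounded by a constant. The weights are then bounded above and below, so $[\boldsymbol F_r(\tilde\gamma)^{-1}]\le C$ with probability tending to one. Lemma A.1 yields

$$\|\boldsymbol F_r(\tilde\gamma)^{-1}-\boldsymbol F_r(\gamma)^{-1}\|_H+\|\boldsymbol n_r(u)-\boldsymbol n_r(0)\|_H\le C\|u\|_n,\tag{13}$$

$$\|\boldsymbol F_r(\gamma)^{-1}-\bar{\boldsymbol F}_r^{-1}\|_H+\|\boldsymbol n_r(0)\|_H=O_p(\nu_r),\qquad\|\boldsymbol e_1^T\bar{\boldsymbol F}_r^{-1}\boldsymbol n_r(0)-\zeta_r-b_r\|_H=O_p(\nu_r^2).\tag{14}$$

**Lemma A.2** *Assume A1–A5. There is a constant $\epsilon_1>0$ such that, with probability tending to one, for all $\|u\|_H\le\epsilon_1h^{1/2}$ and $c\in\mathbb R^q$,*

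$$\Psi_r(\gamma+u)-\gamma_r-u_r-c_r=\zeta_r+b_r-A_r(\Pi_ru_++c_r/\kappa_r)+R_r(u,c),\tag{15}$$

$$\|R_r(u,c)\|_H\le O_p(1)\,h^{-1/2}(\nu+\|u\|_H)^2+Ch_r^2(\|u\|_H+|c|).\tag{16}$$

*The same holds for local likelihood, for a root of (4) that depends continuously on $u$. In that case $v$ is replaced by $w$ in the definitions of $S_r$, $\zeta_r$, $b_r$ and $\kappa_r$, so that $\kappa_r=1$ and $A_r=I$.*

Proof of Lemma A.2:
Call a term negligible if its $H$ norm is bounded by the first term on the right of (16). By (9), (13) and (14), replacing $\boldsymbol F_r(\tilde\gamma)$ by $\bar{\boldsymbol F}_r$ in (12) has a negligible effect.

By Taylor expansion, (9) and Lemma A.1(i)–(ii), the difference $\boldsymbol n_r(u)-\boldsymbol n_r(0)$ equals $\mathcal K_r\{v(\eta)u_r+l'(y,\eta)u_+\}$ up to a negligible term. By Lemma A.1(iv), this linear operator may be replaced by its expectation. Hence, up to negligible terms,

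$$\Psi_r(\gamma+u)-\gamma_r=\zeta_r+b_r+(Ju)_r,\qquad(Ju)_r=S_r(u_r-\kappa_r\Pi_ru_+).\tag{17}$$

Put $g=\Pi_ru_{-r}+c_r/\kappa_r$. Its $C^2$ norm is at most $C(\|u\|_2+|c|)$, because $wf$ and $\kappa_r$ are twice continuously differentiable. Direct calculation gives

$$(Ju)_r-u_r-c_r=-A_r(u_r+g)+(g-S_rg).$$

This proves (15) and (16) for local scoring.

For local likelihood, let $\boldsymbol d(t)$ be $\boldsymbol\beta$ minus the scaled Taylor coefficients of $\gamma_r$ at $t$. Then (4) reads

$$\mathcal K_r\,l(y,\eta+a_t)(t)=\boldsymbol 0,\qquad a_t=\boldsymbol U^T\boldsymbol d-\delta_t+u_{-r}.$$

Now define $\bar{\boldsymbol F}_r$ with weight $w$. Uniformly in $t$, the left side is $O(\epsilon_1)+o_p(1)$ at $\boldsymbol d=\boldsymbol 0$. Its derivative in $\boldsymbol d$ is $-\bar{\boldsymbol F}_r+O(\epsilon_1+|\boldsymbol d|)+o_p(1)$. For small $\epsilon_1$, the contraction principle gives a unique root in a fixed small ball. This root is Lipschitz in $t$ and, as an element of $H_r$, continuous in $u$. The contraction bound and implicit differentiation give

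$$[\boldsymbol d](t)\le C\Big\{[\mathcal K_r\xi](t)+h_r^{p+1}+\frac1{nh_r}\sum_{j:|x_{rj}-t|\le h_r}|u_{-r}(\boldsymbol x_j)|\Big\}.$$

Hence $\|\boldsymbol d\|_H\le O_p(\nu)+C\|u\|_H$.

In the expansion $l(y,\eta+a)=\xi+l'(y,\eta)a+O(a^2)$, the remainder has derivative $O(|a|)$. By (9), its contribution to (4) is negligible. By Lemma A.1(iii)–(iv), the linear terms may again be replaced by their expectations. Solving for $\boldsymbol e_1^T\boldsymbol d$ gives (17) with $\kappa_r=1$, and (15) follows as before. ∎

From now on, when a solution is given, we move constants so that $u=\widehat\gamma-\gamma$ has $\int u_r=0$ for $r\ge2$. Then $\|u\|_2=\|\widehat\eta-\eta\|_2$, and each $u_r$ is bounded if $\widehat\eta$ is.

**Lemma A.3** *Assume A1–A5. With probability tending to one, every local scoring solution with $\|\widehat\eta\|_\infty\le C_0$ satisfies*

$$\|u\|_n+\|\zeta_r+b_r-c_r\|_2\le C\|u\|_2+o_p(\nu),\qquad\|u\|_H+|c|\le C\|u\|_2+O_p(\nu).$$

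Proof of Lemma A.3:
By (3) and (12)–(14), $\|u_r+c_r\|_H\le C\|u\|_n+O_p(\nu)$. This bounds $h_r\|u_r'\|_2$. Lemma A.1(ii) then gives

$$\|u\|_n\le C\|u\|_2+o(1)\|u\|_n+o_p(\nu),$$

and the bounds on $\|u\|_n$, $\|u\|_H$ and $|c|$ follow.

Next, $\boldsymbol n_r(0)$ is uniformly bounded, and $\boldsymbol F_r(\gamma)^{-1}-\bar{\boldsymbol F}_r^{-1}$ is uniformly $o_p(1)$. So (12)–(14) also give $\|u_r+c_r-\zeta_r-b_r\|_2\le C\|u\|_n+o_p(\nu)$. This implies the remaining bound. ∎

Proof of Theorem 3.1:

*Step 1: restricting the bandwidths.* We have $E\|\zeta_r\|_2^2\asymp(nh_r)^{-1}$. Expanding the square as a double sum of centered terms gives

$$\mathrm{Var}\|\zeta_r\|_2^2=O(n^{-3}h_r^{-2}+n^{-2}h_r^{-1})=o\{(nh_r)^{-2}\}.$$

The number $\int z^{p+1}L$ is minus the value at zero of the monic orthogonal polynomial of degree $p+1$ for the weight $K$. That polynomial is even and has simple zeros, so the number is nonzero. Hence $\mu_r$ is not constant, and $\|b_r-\int b_r\|_2\asymp h_r^{p+1}$.

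By (11), both $\int\zeta_r$ and the cross term between $\zeta_r$ and $b_r-\int b_r$ are of smaller order. Thus $\inf_{a\in\mathbb R}\|\zeta_r+b_r-a\|_2\ge\nu_r/C$ with probability tending to one. By Lemma A.3, every bounded solution then has $\nu\le C\|u\|_2$.

We therefore need only consider those $n$ for which $\nu\le C\epsilon_n\rho_n$. Since $\rho_n\le n^{-1/3}$, such $n$ eventually satisfy

$$h\ge n^{-1/3},\qquad h_r\rho_n\le\rho_n^{(p+2)/(p+1)}=n^{-1/2}.\tag{18}$$

By Lemma A.3, any solution as in the theorem has $\|u\|_H+|c|=o_p(\rho_n)$. Lemma A.2 applies, and (18) gives

$$\|\zeta_r+b_r-A_r(\Pi_ru_++c_r/\kappa_r)\|_2=o_p(n^{-1/2}).\tag{19}$$

*Step 2: a resonant wave.* Since $\Lambda>1$, there are an index $r$ and an open interval on which $\sup_\omega(1-\kappa_r)\varphi(\omega)>1$. At $\omega=0$ this product is less than one. So the equation

$$\{1-\kappa_r(t)\}\varphi(\omega)=1\tag{20}$$

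has a positive root for each $t$ in the interval.

If $\kappa_r$ is constant on the interval, choose a constant root. Otherwise $1/(1-\kappa_r)$ takes a regular value of $\varphi$, because the analytic function $\varphi$ has only countably many critical values, and we apply the inverse function theorem. In both cases (20) has a positive $C^2$ solution $\omega(t)$ on some subinterval.

Let $\chi\ne0$ be smooth with compact support in that subinterval. Let $\Omega'=\omega$, and put

$$\chi_n(t)=\chi(t)\cos\{\Omega(t)/h_r\}.$$

For $|z|\le1$ we have $\Omega(x-h_rz)/h_r=\Omega(x)/h_r-\omega(x)z+O(h_r)$. By (10) and the symmetry of $L$, the $L_2$ adjoint of $S_r$ satisfies

$$S_r^*\chi_n(x)=\varphi\{\omega(x)\}\chi_n(x)+O(h_r)$$

uniformly in $x$. By (20), $A_r^*\chi_n=\chi_n-(1-\kappa_r)S_r^*\chi_n=O(h_r)$.

*Step 3: the noise in this wave.* Integrate the function in (19) against $\chi_n$. If a solution as in the theorem exists, then by (18)

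$$\Big|\int\chi_n\zeta_r+\int\chi_nb_r\Big|\le Ch_r(\|u\|_2+|c|)+o_p(n^{-1/2})=o_p(n^{-1/2}).\tag{21}$$

The left side does not depend on the solution, and $\int\chi_nb_r$ is nonrandom. Furthermore,

$$\int\chi_n\zeta_r=\frac1n\sum_j\frac{S_r^*\chi_n(x_{rj})\,\xi_j}{\pi_r(x_{rj})}.$$

The summands are independent, centered and bounded. Their variance is bounded away from zero, by (20), by A3 and because $\int\chi_n^2\to\frac12\int\chi^2$. By the Berry–Esseen theorem, their average falls in any nonrandom interval of length $o(n^{-1/2})$ with probability tending to zero. Together with (21), this proves the theorem. ∎

For the upper bounds, define on $L_2[0,1]^q\times\mathbb R^q$ the operator

$$\mathcal M(u,c)=\Big((\Pi_ru_++c_r/\kappa_r)_r,\ \big(\textstyle\int wu_rf\big)_r\Big).$$

It is the identity plus a compact operator. Suppose that $\mathcal M(u,c)=0$. Integrating its $r$th entry against $wf$ gives $c_r=0$. Then

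$$\int wu_+^2f=\sum_r\int wu_r(\Pi_ru_+)f=0.$$

So each $u_r$ is constant, and hence zero. By the Fredholm alternative, $\mathcal M$ is invertible. The inverse is also bounded on $H\times\mathbb R^q$ uniformly in the bandwidths, because $\Pi_ru_{-r}+c_r/\kappa_r$ has $C^2$ norm at most $C(\|u\|_2+|c|)$.

**Lemma A.4** *Assume A1–A5, with all bandwidths equal to $h$, and consider either estimator. Suppose that for all $r$ the inverse of $A_r$ on $L_2$ has norm at most $a_n$, where $a_n\ge1$. Suppose also that $\|A_r^{-1}(\zeta_r+b_r)\|_2=O_p(\rho)$ for a sequence $\rho\ge\nu$, and that $\Delta_n=a_n(h^{-1/2}\rho+h^2)\to0$. Then, with probability tending to one, there is a solution $\gamma+u$ with $\|u\|_H+|c|=O_p(\rho)$ and*

$$\|\Pi_ru_++c_r/\kappa_r-A_r^{-1}(\zeta_r+b_r)\|_H=O_p(\Delta_n\rho),\qquad\int wu_rf=O_p(n^{-1/2}+\rho^2).\tag{22}$$

Proof of Lemma A.4:
We have $\|g\|_H\le\|A_rg\|_H+C\|g\|_2$. So both hypotheses on $A_r^{-1}$ also hold in $H_r$, up to constants. Define $R_0$ by

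$$n^{-1}\sum_jl\{y_j,(\eta+u_+)(\boldsymbol x_j)\}=R_0(u)-\int wu_+f.$$

By Taylor expansion and Lemma A.1, $|R_0(u)|\le O_p(n^{-1/2})+O_p(1)(\nu+\|u\|_H)^2$. By (15), every fixed point of

$$(u,c)\mapsto\mathcal M^{-1}\Big(\big(A_r^{-1}\{\zeta_r+b_r+R_r(u,c)\}\big)_r,\ (R_0(u),0,\dots,0)\Big)$$

solves (3).

This map is continuous and compact. Indeed, $\Psi_r$ depends on only finitely many values of $u$, and the linear terms in $R_r$ are compact operators. By (16) and $\Delta_n\to0$, with probability tending to one the map sends a ball of radius $O_p(\rho)$ in $H\times\mathbb R^q$ into itself. Schauder's theorem gives a fixed point. The bounds on $R_r$ and $R_0$ then give (22). ∎

The next two proofs use one further fact. If $\kappa_r(0)=\kappa_r(1)=1$, then $(1-1/\kappa_r)b_r$ equals $h^{p+1}$ times a Lipschitz function, up to a uniform error $O(h^{p+2})$. Therefore

$$A_r(b_r/\kappa_r)-b_r=(S_r-I)\{(1-1/\kappa_r)b_r\}=O(h^{p+2})\quad\text{uniformly}.\tag{23}$$

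We write $\mathcal L$ for convolution with $h^{-1}L(\cdot/h)$, where functions are extended by zero outside $[0,1]$.

Proof of Theorem 3.2:
For each $\theta$, assumption A4 holds with the same $\eta$ and with $w$ replaced by $(1-\theta)v+\theta w$. All preceding bounds are uniform in $\theta$, and $S_r$ does not depend on $\theta$.

Fix $r$ and let $a=\kappa_r-1$, computed at $\theta=1$. Since $a$ vanishes near the boundary, (10) gives $A_r=A_0+O(h^2)$ in $L_2$ operator norm, where $A_0=I+\theta\mathcal La$. Put $a_1=|a|^{1/2}$, $a_2=\mathrm{sign}(a)|a|^{1/2}$ and $W=a_2\mathcal La_1$. Whenever $I+\theta W$ is invertible,

$$A_0^{-1}=I-\theta\mathcal La_1(I+\theta W)^{-1}a_2.$$

For small $h$, the operator $\mathcal L$ does not connect the positive and negative parts of $a$. So $W$ is self-adjoint. Its squared HS norm is $O(1/h)$, so at most $C/h$ of its eigenvalues $\lambda_i$ lie in $(-\infty,-1/2]$. Let

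$$\Gamma(\theta)^2=\sum_{\lambda_i\le-1/2}(1+\theta\lambda_i)^{-2}.$$

The set of $\theta$ for which one of these eigenvalues has $|1+\theta\lambda_i|<\epsilon h$ has measure at most $C\epsilon$. The integral of $\Gamma^2$ over the remaining $\theta$ is at most $(C/h)\cdot4/(\epsilon h)$. By Markov's inequality, $\Gamma(\theta)=O_p(1/h)$.

The operator $A_0^{-1}$ is the sum of one with norm at most $C$ and one with HS norm at most $C\Gamma$. Hence $A_r^{-1}=\{I+O_p(h)\}A_0^{-1}$ has norm $O_p(1/h)$. By (11),

$$E\big(\|A_0^{-1}\zeta_r\|_2^2\,\big|\,\theta\big)\le\frac C{nh}+\frac{C\Gamma^2}n=O_p\Big(\frac1{nh^2}\Big)=O_p(\rho_n^2).$$

By (23), $\|A_r^{-1}b_r\|_2=O_p(h^{p+1})=O_p(\rho_n)$.

Now apply Lemma A.4 conditionally on $\theta$, with $\rho=\rho_n$ and $a_n=C'/h$. Its hypotheses hold on a set of $\theta$ whose probability is arbitrarily close to one when $C'$ is large, and $\Delta_n=O(h^{p-1/2}+h)\to0$. Finally, (9) gives $\|u\|_\infty=O_p(h^{p+1/2})$. ∎

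Proof of Theorem 3.3:
We first invert $A_r$ in case (a). Write $\kappa=\kappa_r$, extended by $1$ outside $[0,1]$. By (10) and the boundary condition,

$$A_r=I-(1-\kappa)\mathcal L+O(h)$$

in operator norm, on both $L_2$ and $L_\infty$.

The Fourier transform of $L_\kappa-\kappa L$ is $\kappa(1-\kappa)\varphi^2/\{1-(1-\kappa)\varphi\}$. Its denominator is at least $1-\Lambda>0$. The function $\varphi$ and its derivatives are bounded and square integrable. So this transform and its first three derivatives are integrable, and $|L_{\kappa(t)}(z)|\le C(1+|z|)^{-3}$ uniformly in $t$. Define

$$Tg(t)=\int h^{-1}L_{\kappa(t)}\{(x-t)/h\}g(x)\,dx,\qquad A^\sharp=I+(1/\kappa-1)T.$$

By the decay bound, $T$ commutes with multiplication by $\kappa$ up to $O(h)$. The identity $L_\kappa=\kappa L+(1-\kappa)L_\kappa*L$ then gives $A^\sharp A_r=I+O(h)$. Since $A_r-I$ is compact, $A_r$ is invertible, and $A_r^{-1}=A^\sharp+O(h)$ in both norms. In case (b) we have $A_r=I$, and the rest of the proof applies with $\kappa=1$.

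Lemma A.4, with $a_n=C$ and $\rho\asymp h^{p+1}$, gives existence and the rate. Put $Z_r=A_r^{-1}\zeta_r$ and $u^\circ=u-Z$. The first error in (22) is $O_p(h^{p+5/2})$ in $H_r$, and hence $O_p(h^{p+2})$ uniformly. By (11), the variables $\int wZ_rf$ and $\Pi_rZ_s(t)$, $s\ne r$, have second moments $O(1/n)$ uniformly in $t$. So (22) and (23) give

$$h^{-p-1}\mathcal M(u^\circ,c)\to\big((\mu_r/\kappa_r)_r,0\big)$$

in probability, both in $L_2$ and at each interior point.

Applying $\mathcal M^{-1}$ shows that $h^{-p-1}(u^\circ,c)$ converges in $L_2$. It also converges at interior points, since $\Pi_ru^\circ_{-r}(t)$ is a bounded functional on $L_2$. The limiting components sum to $B$, whose existence and uniqueness follow from the invertibility of $\mathcal M$.

Finally, for interior $t$ we have $Z_r(t)=A^\sharp\zeta_r(t)+O(h)\|\zeta_r\|_\infty$. Using (9), (10) and the identity for $L_\kappa$, we obtain

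$$Z_r(t)=\frac1{nh\,\kappa(t)}\sum_jL_{\kappa(t)}\Big(\frac{x_{rj}-t}h\Big)\frac{\xi_j}{\pi_r(x_{rj})}+o_p\{(nh)^{-1/2}\}.$$

The leading terms for different $r$ have covariance $O(1/n)$. Since $\kappa_r\pi_r=w_rf_r$, Lyapunov's central limit theorem gives (6). ∎

Proof of Theorem 4.1:
Take $\epsilon_0\le1$. By Lemma A.3, the fixed points in question have $\|u\|_n\le C\epsilon$, where $\epsilon=\epsilon_0+o_p(1)$. We absorb further $o_p(1)$ terms in $\epsilon$. The constants below do not depend on $\epsilon_0$.

*Step 1: two operator bounds.* Let $\mathcal K$ be as in Lemma A.1. Let $a$ and $\varrho$ be possibly random, with $|a_j|\le C$ and $[\varrho]\le C$. The operator $g\mapsto\varrho\,\mathcal K\{ag(x_s)\}$ from $H_s$ to $H_r$ has

$$\text{HS norm}\le Ch^{-1/2}\min(\|a\|_n,\|\varrho\|_H),\qquad\text{and, if }s\ne r,\quad\text{norm}\le C\min(\|a\|_n,\|\varrho\|_H).\tag{24}$$

For the first bound, evaluation at the design points is bounded from $H_s$ to $(\mathbb R^n,\|\cdot\|_n)$. The remaining factor has squared HS norm $n^{-1}\sum_ja_j^2\|\varrho\,k(\cdot,x_{rj})\|_H^2$, which gives the claim.

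For the second bound, with probability tending to one each square of side $h$ in the $(x_r,x_s)$ plane contains at most $Cnh^2$ observations. By (8) and the Cauchy–Schwarz inequality,

$$[\mathcal K(ag)](t)^2\le C\|g\|_H^2\,(nh)^{-1}\sum_{j:|x_{rj}-t|\le h}a_j^2.$$

Multiplying by $[\varrho]^2$ and integrating gives the claim.

*Step 2: the Jacobian.* Let $\boldsymbol d=\boldsymbol F_r(\widehat\gamma)^{-1}\boldsymbol n_r(u)$. Then $[\boldsymbol d]\le C$ and $\|\boldsymbol d\|_H\le C\epsilon$. Differentiating (2) in the direction $g$ gives

$$\Psi_r'g=\boldsymbol e_1^T\boldsymbol F_r(\widehat\gamma)^{-1}\mathcal K_r\big\{v(\widehat\eta)g_r+l'(y,\widehat\eta)g_++v'(\widehat\eta)(u_r+\delta_t-\boldsymbol U^T\boldsymbol d)g_+\big\}.$$

This operator has bounded norm. By (13), (14), (24) and Lemma A.1(iv), it is within $C\epsilon h^{-1/2}$ in HS norm of the operator $J$ in (17).

The off-diagonal blocks of $J$ have HS norm $O(1)$. The intercept and the centering add an operator of bounded rank and bounded norm. Hence the derivative of $\boldsymbol D$ is $\widehat J-\boldsymbol I$, where

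$$\|\widehat J-J_0\|_{HS}\le C\epsilon h^{-1/2},\qquad J_0=\mathrm{diag}\{0,S_1(1-\kappa_1),\dots,S_q(1-\kappa_q)\}.$$

Let $\Pi_r^v$ be defined like $\Pi_r$, with weight $v$. Let $\boldsymbol N_0$ be the population version of $\boldsymbol N$. Its intercept entry is the $vf$-weighted mean of $g_+$, and its $r$th entry is $\Pi_r^vg_{-r}$, centered with weight $vf$. The same estimates show that $\boldsymbol N-\boldsymbol N_0$ has norm at most $C\epsilon$ and HS norm at most $C\epsilon h^{-1/2}$.

The operator $\boldsymbol N_0$ has HS norm $O(1)$. Any null vector of $\boldsymbol I+\boldsymbol N_0$ has centered components and satisfies $\Pi_r^vg_+=0$ for all $r$. The argument used for $\mathcal M$ therefore shows that $\boldsymbol I+\boldsymbol N_0$ has a uniformly bounded inverse. For small $\epsilon_0$, so does $\boldsymbol M$.

At a zero of $\boldsymbol D$, the Jacobians in (7) are $\boldsymbol I+\tau(X-\boldsymbol I)$, where $X=\widehat J$ or

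$$X=\boldsymbol M^{-1}(\widehat J+\boldsymbol N)=\widehat J+\boldsymbol M^{-1}\boldsymbol N(\boldsymbol I-\widehat J).$$

In both cases

$$\|X\|\le C,\qquad h\|X\|_{HS}^2\le C_1,\qquad\|X-J_0\|_{HS}\le C\epsilon h^{-1/2}.\tag{25}$$

The operator $X$ factors through the intercept and the values at the design points. So it has finite rank, and its nonzero eigenvalues are those of the corresponding matrix on fitted values. It suffices to count its eigenvalues with real part greater than one.

*Step 3: traces.* For $k\ge2$, the trace of $\{S_r(1-\kappa_r)\}^k$ is the same on $H_r$ and on $L_2$. It equals

$$\int\prod_{i=1}^ks_r(t_i,t_{i+1})\{1-\kappa_r(t_{i+1})\}\,dt_1\cdots dt_k,\qquad t_{k+1}=t_1.$$

This is bounded by $C^k/h$. By (10), after multiplication by $h$ it converges to $L^{*k}(0)\int(1-\kappa_r)^k$, where $L^{*k}(0)=(2\pi)^{-1}\int\varphi^k$.

For $b>0$ let $P_b(z)=z^2e^{b(z-1)}$. Summing the power series gives

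$$h\,\mathrm{tr}\,P_b(J_0)\to\frac1{2\pi}\sum_r\iint P_b\big(\{1-\kappa_r(t)\}\varphi(\omega)\big)\,d\omega\,dt.$$

The integrand is nonnegative, and its argument exceeds one on a set of positive measure. So we can fix $b$ such that the limit exceeds $C_1+3$.

Telescoping and (25) give $h|\mathrm{tr}X^k-\mathrm{tr}J_0^k|\le kC^k\epsilon$ for $k\ge2$. For small $\epsilon_0$, we therefore have $h\,\mathrm{tr}\,P_b(X)\ge C_1+1$ with probability tending to one.

The eigenvalues $\lambda$ of $X$ with real part at most one contribute at most $h\sum|\lambda|^2\le h\|X\|_{HS}^2\le C_1$ to this quantity in modulus. Each other eigenvalue contributes at most $Ch$. There are thus at least $1/(Ch)$ of the latter. Reducing $\epsilon_0$ if necessary completes the proof. ∎

Proof of Theorem 5.1:
The normal hazard $\lambda=\Phi'/(1-\Phi)$ satisfies $0<\lambda'<1$, and $\lambda'$ has limits $0$ at $-\infty$ and $1$ at $+\infty$. For the probit model,

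$$l(y,\eta)=y\lambda(-\eta)-(1-y)\lambda(\eta),\qquad\psi(\eta)=\lambda(\eta)+\lambda(-\eta).$$

Hence $l'<0$, $\psi$ is even, $|\psi'|\le1$, and $\psi'(s)\to1$ as $s\to\infty$. The weight $v=\Phi'\psi$ is bounded and vanishes at infinity.

We may assume $\varepsilon<1/2$. For large $s$, let $\chi$ be a smooth function on $[0,1]$ that is antisymmetric about $1/2$, with $|\chi|\le1$ and with $|\chi|=1$ outside an interval of length $1/s$. Put $\gamma_2=s\chi$. Let $\gamma_1$ be smooth, zero on $[1/4,3/4]$ and not identically zero. Neither function is a polynomial.

Let $a$ be smooth and supported in $[1/4,3/4]$, with

$$\int a=0,\qquad\max a=\varepsilon,\qquad\min a>-\Phi(-s).$$

We take for $a$ a narrow positive bump and a shallow negative bump with disjoint closed supports. Define

$$m(\boldsymbol x)=\Phi\{\gamma_1(x_1)+\gamma_2(x_2)\}-a(x_1)\chi(x_2).$$

Then $0<m<1$ and $|m-\Phi(\eta)|\le\varepsilon$.

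Since $\gamma_1=0$ on the support of $a$,

$$E(\xi|\boldsymbol x)=-a(x_1)\chi(x_2)\psi\{\gamma_2(x_2)\}.$$

The integral of this function over $x_1$ vanishes because $\int a=0$. Its integral over $x_2$ vanishes by antisymmetry. So A4 holds.

Finally, $w=v+a\chi\psi'(\gamma_2)$. This gives

$$\kappa_2\equiv1,\qquad\kappa_1(t)=1+a(t)\,\frac{\int\chi\,\psi'(s\chi)}{\int v(s\chi)}.$$

As $s\to\infty$, the numerator tends to one and the denominator tends to zero. Hence $\max\kappa_1\to\infty$, and $\Lambda\ge(\max\kappa_1-1)|\min\varphi|>1$ for large $s$. The conditions on $\kappa_r$ in Theorem 3.2 follow from the choice of $a$. ∎
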